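# When Does Superposition Help Sparse Estimation? Exact Minimax Constants With and Without Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the first-order minimax risk for estimating a $k$-sparse Gaussian mean in $\mathbb R^d$ from $n$ senders who share $s$ uses of a Gaussian multiple-access channel (MAC). We let $k$, $s$ and $n$ scale as powers of $d$, with $s$ at least a large constant times $k\log(d/k)$ and polynomially smaller than $d$. The signal-to-noise ratio is fixed, and the bound on the amplitudes is subpolynomial but large compared with $\sqrt{\log d}$. The risk is then $(2\rho_{\rm an}+o(1))\sigma^2k\log d$, where $\rho_{\rm an}$ is a rescaled Ingster–Donoho–Jin detection boundary, positive when $n$ is polynomially smaller than $d/s$. Soft thresholding followed by compressed sensing attains this constant. Nonlinear encoding, common randomness and feedback cannot improve it. We also find the constants for digital schemes at the sum capacity. Up to subpolynomial factors, they match the analog constant exactly when $n\le\min\{(d/s)^{1/3},s\}$ with feedback, and exactly when $n\le\min\{(d/s)^{1/3},s/k\}$ without it.**

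## I. Introduction

Suppose that $n$ devices each hold one sample from $\mathcal N(\theta,\sigma^2I_d)$, where $\theta$ has at most $k\ll d$ nonzero entries. A single sample allows estimation with minimax risk $(2+o(1))\sigma^2k\log(d/k)$ [1], and pooling all samples divides this by $n$. If the devices share a wireless channel with far fewer than $d$ channel uses, only part of that gain survives.

Lee, Barnes, Zhan and Özgür [2] proposed to pool the samples over the air. In their "analog" scheme, every sender applies the same compressed sensing matrix and the channel adds the results. With $s\asymp k\log(d/k)$ channel uses, their risk bound has leading term of order $\sigma^2(d/n)\log(d/k)$. They contrast this with a lower bound for "digital" schemes, in which the senders deliver bits at the Shannon capacity.

This comparison concerns very large networks. The analog bound is worse than the risk of a single sample until $n$ reaches $d/k$, and the hypothesis of the digital bound [2, Prop. 3] fails whenever $n$ is polynomial in $d$. How much can a network of polynomial size gain from its additional senders? And does it need superposition to do so?

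Earlier work leaves the constants in these questions open. The converse for the MAC in [3] is for dense models. The digital lower bounds in [4]–[6] give orders of magnitude for weak signals. Amiraz, Krauthgamer and Nadler [7] showed that signals of size $\sqrt{\log d}$ can be located with sublinear communication by local thresholding, an idea that all our schemes use.

In this paper, we find the exact first-order risk of analog and digital schemes, each with and without feedback, under the scaling (4)–(5) below. The analog constant has a phase transition at $n=(d/s)^{1/3}$. Beyond that point no digital scheme attains it.

The main difficulty is the analog converse with feedback, because the senders become dependent once they have heard their sum. We use the Hellinger inequality of Jayram [8], which Braverman et al. [4] brought to distributed estimation. We also form groups that each contain exactly one altered sample, as Lovett and Zhang [9] did for the needle problem. In our problem *every* sample is altered, so no unaltered samples remain to fill the groups. We resolve this by splitting the senders with typical observations into two halves and letting each half fill the groups while the other is analyzed.

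Section II defines the model and Section III collects preliminaries. Sections IV and V give the analog and digital results, which we compare in Section VI. Section VII contains the proofs.

## II. Problem formulation

Sender $i$ observes $U_i\sim\mathcal N(\theta,\sigma^2I_d)$, independently across senders, where

$$\theta\in\Theta\triangleq\{\theta\in[-B,B]^d:\|\theta\|_0\le k\}.$$

In channel use $t=1,\dots,s$, the receiver observes

$$Y_t=X_{1t}+\dots+X_{nt}+Z_t,\tag{1}$$

with independent noise $Z_t\sim\mathcal N(0,\sigma_{\rm n}^2)$. The transmissions must satisfy

$$\frac1s\mathbb E_\theta\|X_i\|_2^2\le P\quad\text{for all } i \text{ and all }\theta\in\Theta.\tag{2}$$

A digital scheme instead delivers, without error, a total of at most

$$M\triangleq\frac s2\log_2\Big(1+\frac{nP}{\sigma_{\rm n}^2}\Big)\ \text{bits}.\tag{3}$$

Let $\omega$ be randomness that is independent of the samples and channel noise and known to all parties. It subsumes private randomness. We consider the minimax risk $\inf\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|_2^2$ over four classes of schemes.

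- **Analog** ($R_{\rm an}$): $X_i$ is a deterministic function of $U_i$.
- **Analog with feedback** ($R_{\rm an}^{\rm fb}$): $X_{it}=f_{it}(U_i,\omega,Y_1,\dots,Y_{t-1})$ for arbitrary measurable $f_{it}$.
- **Digital** ($R_{\rm dig}$): sender $i$ sends an $m_i$-bit function $\Pi_i$ of $(U_i,\omega)$, where $\sum_im_i\le M$. The equal allocation of [2] is a special case.
- **Digital with feedback** ($R_{\rm dig}^{\rm fb}$): at most $M$ bits are written on a public board. The board and $\omega$ determine who writes next, and each bit depends on the board, $\omega$ and the writer's sample.

Logarithms are natural unless marked. We let $d\to\infty$ with $\sigma,\sigma_{\rm n},P$ fixed and

$$k=d^{\kappa+o(1)},\quad s=d^{\gamma+o(1)},\quad n=d^{\nu+o(1)},\qquad 0\le\kappa\le\gamma<1,\quad \nu>0.\tag{4}$$

For a sufficiently large absolute constant $C_0$, we also assume

$$s\ge C_0k\log\frac dk,\qquad \frac{B}{\sqrt{\log d}}\to\infty,\qquad B=d^{o(1)}.\tag{5}$$

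We write $\beta\triangleq1-\gamma$, so that the compression ratio is $d/s=d^{\beta+o(1)}$. The number of channel uses in [2] corresponds to $\gamma=\kappa$.

## III. Preliminaries

Let $\delta_{2k}$ be the least $\delta$ such that $(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2$ for all $2k$-sparse $v$. We use the following deterministic guarantee for the Dantzig selector [10].

**Theorem 1** (from [11, Thm. 2.1])**.** *Let $A\in\mathbb R^{s\times d}$ have $\delta_{2k}\le0.4$. Let $y=Av+e$, where $v$ is $k$-sparse and $\|A^{\mathsf T}e\|_\infty\le\lambda$. Then any solution $x^\sharp$ of*

$$\text{minimize }\|\tilde x\|_1\quad\text{subject to }\|A^{\mathsf T}(y-A\tilde x)\|_\infty\le\lambda\tag{6}$$

*satisfies $\|x^\sharp-v\|_2^2\le Ck\lambda^2$ for an absolute constant $C$.*

Under (5), a matrix with independent $\mathcal N(0,1/s)$ entries has $\delta_{2k}\le0.4$ and $\|A\|_{\rm op}^2\le9d/s$ with high probability [12]. We fix one such $A$. Its columns $A_j$ satisfy $\|A_j\|_2^2\le2$.

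We write $\mathrm{TV}$ for total variation distance and $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$ for squared Hellinger distance, so that $\mathrm{TV}^2\le2h^2$. The standard normal upper tail is $\bar\Phi$. For fixed $u\ge0$, it satisfies $\bar\Phi(u\sqrt{2\log d}+O(1))=d^{-u^2+o(1)}$.

Two functions describe our results. The first is

$$\rho(z)\triangleq\big(\sqrt{\beta+z}-\sqrt z\big)^2,\qquad z\ge0.$$

It is strictly decreasing, and $r=\rho(z)$ solves $r+2\sqrt{rz}=\beta$. The second is the strictly increasing function

$$\Psi(r)\triangleq\max_{0\le u\le\sqrt\nu}\big(\nu+r+2u\sqrt r-u^2\big)=\begin{cases}\nu+2r,&0\le r\le\nu,\\ r+2\sqrt{r\nu},&r\ge\nu.\end{cases}\tag{7}$$

## IV. Analog schemes

### A. Estimation scheme

We describe all schemes in units with $\sigma=1$. For constants $r>0$ and $u\ge0$, put

$$\mu\triangleq\sqrt{2r\log d},\qquad\tau\triangleq(\sqrt r+u)\sqrt{2\log d}.$$

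Let $\eta(v)\triangleq\operatorname{sgn}(v)(|v|-\tau)_+$ be the soft threshold, applied entrywise to vectors. For $W\sim\mathcal N(0,1)$, define

$$g(v)\triangleq\mathbb E\,\eta(v+W),\qquad\pi(v)\triangleq g'(v)=\Pr\{|v+W|>\tau\}.$$

Then $g$ is an odd increasing bijection of $\mathbb R$, and $\pi(v)$ increases with $|v|$. Sender $i$ transmits $X_i=\alpha A\eta(U_i)$, where

$$\alpha^2\triangleq\frac{sP}{2\,(kB^2+k+d\pi(0))}.\tag{8}$$

The receiver proceeds in two steps.

1) Solve (6) for $x^\sharp$, with $y=Y/(\alpha n)$ and

$$\lambda\triangleq(\log d)^2\bigg(\sqrt{\frac{d\pi(0)}{ns}}+\frac1n+\frac{\sigma_{\rm n}}{\alpha n}\bigg).\tag{9}$$

2) Put $\tilde\theta_j=g^{-1}(x_j^\sharp)$ and output

$$\hat\theta_j=\begin{cases}\tilde\theta_j\text{ clamped to }[-B,B],&\text{if }|\tilde\theta_j|\ge\mu+2,\\0,&\text{otherwise.}\end{cases}\tag{10}$$

**Proposition 1.** *The choice* (8) *meets the power constraint* (2).

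### B. Main result on squared error risk

**Theorem 2.** *Under* (4)–(5), *both $R_{\rm an}$ and $R_{\rm an}^{\rm fb}$ equal $(2\rho_{\rm an}+o(1))\sigma^2k\log d$, where*

$$\rho_{\rm an}=\begin{cases}\big(\sqrt{\beta+\nu}-\sqrt\nu\big)^2,&\nu\le\beta/3,\\[2pt] (\beta-\nu)/2,&\beta/3\le\nu\le\beta,\\[2pt] 0,&\nu\ge\beta.\end{cases}\tag{11}$$

*The scheme of Section IV-A comes arbitrarily close to this constant for suitable $r$ and $u$.*

Equivalently, $\rho_{\rm an}=\inf\{r>0:\Psi(r)>\beta\}$. The converse follows from a nonasymptotic bound on how much one additional nonzero entry can change what the receiver sees. Let $P_\theta$ denote the law of the receiver's observation, including $\omega$.

**Proposition 2.** *Let $\sigma=1$ and $n\ge4$, and put*

$$L\triangleq\lceil\sqrt{2\log n}\rceil,\qquad\epsilon\triangleq\frac{s}{2(d-k)}\log\Big(1+\frac{n^2P}{\sigma_{\rm n}^2}\Big).$$

*Take any analog scheme with feedback satisfying* (2), *any $\theta\in\Theta$ and any $\mu>0$. If $J$ is uniform on the zero entries of $\theta$, then*

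$$\mathbb E_J\mathrm{TV}(P_\theta,P_{\theta+\mu e_J})\le18\bigg[\epsilon L\sum_{a=0}^Le^{\mu^2/2+\mu(a+1)}\big(1+ne^{-a^2/2}\big)\bigg]^{1/2}+n\bar\Phi(L)+e^{-n/100}.\tag{12}$$

The proofs are in Sections VII-A and VII-B.

## V. Digital schemes

### A. Estimation schemes

Let $z=\min\{\nu,\gamma-\kappa\}$ without feedback and $z=\min\{\nu,\gamma\}$ with feedback. Fix $r>\rho(z)$. If $z>0$, choose $u\ge0$ and $z'$ such that

$$u^2<z'<z,\qquad(\sqrt r+u)^2>\beta+z'.\tag{13}$$

Define $\mu,\tau,\eta$ as before and put $N=\lceil d^{z'}\rceil$.

*Without feedback*, senders $1,\dots,N$ send the positions and values of the nonzero entries of $\eta(U_i)$, with values rounded to within $1/d$. Each message has room for $k+2d\pi(0)+\log^2d$ entries of magnitude at most $d$, and is a default string on overflow. The receiver averages these vectors to obtain $x^\sharp$ and applies (10).

*With feedback*, senders $1,\dots,N$ take turns adding to a public list every index $j$ with $|U_{ij}|>\tau$ that is not yet listed. The protocol stops and outputs zero if the list would exceed $k+s/\log d$ indices. Otherwise, $\lceil\sqrt{\log d}\rceil$ new senders write their listed entries, clamped to $[-d,d]$ and rounded to integers. The receiver averages them, keeps the averages of magnitude above $\mu$, clamps these to $[-B,B]$, and sets all other entries to zero.

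*If $z=0$*, sender 1 alone sends its entries of magnitude above $\mu$, clamped to $[-B,B]$ and rounded to integers. If there are more than $2k$, it sends the zero vector. The receiver outputs this vector.

### B. Main result on squared error risk

**Theorem 3.** *Under* (4)–(5),

$$R_{\rm dig}^{\rm fb}=\big(2\rho(\min\{\nu,\gamma\})+o(1)\big)\sigma^2k\log d,\tag{14}$$

$$R_{\rm dig}=\big(2\rho(\min\{\nu,\gamma-\kappa\})+o(1)\big)\sigma^2k\log d.\tag{15}$$

The proof is in Section VII-C. The converse for (14) follows the method of [4], keeping track of the truncation level. The converse for (15) needs a further idea: $o(k)$ strong entries, spread over all amplitudes, use up the messages that would otherwise reveal the weak entries.

## VI. Comparison of analog and digital schemes

Table I lists the constants, with numerical values for $k=d^{1/4}$ and $s\asymp k\log(d/k)$.

**TABLE I.** Limit of the minimax risk divided by $2\sigma^2k\log d$

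| | constant | $n=d^{1/4}$ | $n=d^{1/2}$ | $n=d^{3/4}$ |
|---|---|---|---|---|
| analog, with or without feedback | $\rho_{\rm an}$ | $1/4$ | $1/8$ | $0$ |
| digital with feedback | $\rho(\min\{\nu,\gamma\})$ | $1/4$ | $1/4$ | $1/4$ |
| digital without feedback | $\rho(\min\{\nu,\gamma-\kappa\})$ | $3/4$ | $3/4$ | $3/4$ |

We have $\rho_{\rm an}=\rho(\nu)$ for $\nu\le\beta/3$, and $\rho_{\rm an}<\rho(\nu)$ otherwise. Hence digital schemes with feedback attain the analog constant if and only if $\nu\le\min\{\beta/3,\gamma\}$. Without feedback, the condition is $\nu\le\min\{\beta/3,\gamma-\kappa\}$.

The transition has a simple explanation. For $\nu\le\beta/3$, the best threshold produces about $s$ false alarms in the whole network, and the channel has room to list them. For $\beta/3<\nu<\beta$, the best threshold is $2\mu$ and produces about $sd^{3\nu-\beta}$ false alarms. They can no longer be listed, but their sums still reveal the signal.

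Formula (11) is a rescaling of the detection boundary of Ingster [13] and Donoho and Jin [14]. A shift of $\sqrt{2\rho_{\rm an}\log d}$ is the threshold for detecting $n$ shifted observations among $nd/s$ standard normal ones. That detection problem arises if each channel use is assigned $d/s$ coordinates from every sender. Theorem 2 shows that no interactive use of the channel has a lower threshold.

Now take $s\asymp k\log(d/k)$, as in [2]. For $\nu<\beta$, the leading term $\sigma^2(d/n)\log(d/k)$ in [2, Thm. 2] can be reduced by a factor of order $d/(nk)$, and (11) is the exact limit. Digital schemes without feedback have risk $(2+o(1))\sigma^2k\log(d/k)$ for every $\nu$. To first order, polynomially many digital senders are therefore worth no more than one.

For $\nu\ge\beta$, Theorem 2 says only that the analog risk is $o(\sigma^2k\log d)$. We do not identify its leading term there, and we do not treat the Bernoulli model of [2].

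## VII. Proofs

We take $\sigma=1$ and, in asymptotic statements, $d$ large. Positive constants $c$ may depend on the fixed parameters. We write $S$ for the support of $\theta$, and $x_S$ for $x$ with its other entries set to zero. Lemmas 1–5 are stated and proved in Section VII-D.

For the converses, write $Z_t=\sum_iZ_{it}$ with independent $Z_{it}\sim\mathcal N(0,\sigma_{\rm n}^2/n)$. For a set $V$ of senders, define its partial sum and its *view* by

$$Y_t^V\triangleq\sum_{i\in V}(X_{it}+Z_{it}),\qquad T_V\triangleq(\omega,Y,Y^V).$$

For a digital scheme, every view $T_V$ consists of $\omega$ and all transmitted bits.

### A. Analog achievability

*Proof of Proposition 1.* The Gaussian Poincaré inequality gives

$$\operatorname{var}\eta(U_{ij})\le\pi(\theta_j).\tag{16}$$

The vector $g(\theta)$ is $k$-sparse with entries bounded by $B$. Since the coordinates are independent,

$$\mathbb E\|A\eta(U_i)\|_2^2=\|Ag(\theta)\|_2^2+\sum_j\|A_j\|_2^2\operatorname{var}\eta(U_{ij})\le2(kB^2+k+d\pi(0)).\qquad\square$$

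*Proof of the upper bound in Theorem 2.* Fix $r>\rho_{\rm an}$. By (7), there is $u\ge0$ with

$$u^2<\nu,\qquad\nu+r+2u\sqrt r-u^2>\beta.$$

Put $p=\pi(\mu)=d^{-u^2+o(1)}$, and note that $\pi(0)=d^{-(\sqrt r+u)^2+o(1)}$. The two inequalities give

$$np\ge d^c,\qquad\frac{d\pi(0)}{nsp^2}\le d^{-c}.$$

By (5) and (8), the third term in (9) is at most $d^{o(1)}$ times the sum of the first two. Thus $\lambda\le pd^{-c}$, after decreasing $c$.

For $l\notin S$, the variable $\eta(U_{il})$ is centered and satisfies $\Pr\{|\eta(U_{il})|>v\}\le\pi(0)e^{-v}$ for $v\ge0$. Its $m$th absolute moment is therefore at most $m!\,\pi(0)$. For fixed weights $w_{il}$, Bernstein's inequality gives, with probability at least $1-2d^{-4}$,

$$\Big|\sum_i\sum_{l\notin S}w_{il}\eta(U_{il})\Big|\le C\log d\,\bigg(\Big(\pi(0)\sum_{i,l}w_{il}^2\Big)^{1/2}+\max_{i,l}|w_{il}|\bigg).\tag{17}$$

Let $x=\frac1n\sum_i\eta(U_i)$. Then $Y/(\alpha n)=Ax_S+e$, where $e=Ax_{S^c}+Z/(\alpha n)$. For each $j$, apply (17) with $w_{il}=\langle A_j,A_l\rangle/n$. These weights have magnitude at most $2/n$, and their squares sum to at most $18d/(ns)$. Also, $\langle A_j,Z\rangle$ is Gaussian with variance at most $2\sigma_{\rm n}^2$.

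A union bound gives $\|A^{\mathsf T}e\|_\infty\le\lambda$ with probability at least $1-d^{-2}$. On this event, Theorem 1 shows that at most $4Ck\lambda^2/p^2\le kd^{-c}$ entries of $x^\sharp-x_S$ have magnitude $p/2$ or more. By Lemma 5, the risk is at most $(2r+o(1))k\log d$. Now let $r$ decrease to $\rho_{\rm an}$. $\square$

### B. Analog converse

*Proof of Proposition 2.* Let $W_i=U_{iJ}$. Under $\theta+\mu e_J$, give sender $i$ the label

- $0$ if $W_i-\mu\le1$;
- $a$ if $W_i-\mu\in(a,a+1]$, for $1\le a\le L$;
- $\infty$ otherwise.

The label probabilities satisfy $p_0>0.84$ and $p_a\le e^{-a^2/2}$. Given label $a\le L$, the variable $W_i$ has a density $q_a$ with respect to $\mathcal N(0,1)$, and

$$q_a\le\Lambda_a/p_a,\qquad\Lambda_a\triangleq e^{\mu^2/2+\mu(a+1)}.$$

Let $N_a$ count the senders with label $a$. By Hoeffding's inequality and a union bound, $N_0\ge3n/4$ and $N_\infty=0$ except with probability $e^{-n/100}+n\bar\Phi(L)$. Condition on such counts. The labels are then uniformly permuted among the senders. Split the senders with label 0 uniformly into sets $F_1,F_2$ of sizes $\lfloor N_0/2\rfloor$ and $\lceil N_0/2\rceil$. Both sizes are at least $n/4$.

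Draw the labels and the split first, and then run the scheme under one of three laws.

- Under $\mathbb P$, all $W_i$ are standard normal.
- Under $\mathbb P'$, a sender with label $a\ge1$ draws $W_i$ from $q_a$, and the others remain standard normal.
- Under $\mathbb P''$, every sender draws $W_i$ from the density of its label.

The other coordinates always have their law under $\theta$. We must compare the laws of $(\omega,Y)$ under $\mathbb P$ and $\mathbb P''$. All distances below are averaged over $J$.

*Step 1: the atypical senders.* Fix $b\in\{1,2\}$. We claim that the laws of $(F_b,T_{F_b})$ under $\mathbb P$ and $\mathbb P'$ are within total variation

$$\Delta\triangleq4\bigg(\frac{\epsilon L}{n}\sum_{a=1}^L\frac{N_a^2\Lambda_a}{p_a}\bigg)^{1/2}.\tag{18}$$

For each $a\ge1$ with $N_a>0$, put $n_a=1+\lfloor n/(4LN_a)\rfloor$. Given $F_b$, choose uniformly at random a family of disjoint groups outside $F_b$, with $N_a$ groups of size $n_a$ for each such $a$. They fit because

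$$\sum_{a\ge1}N_an_a\le\sum_{a\ge1}N_a+\frac n4\le\sum_{a\ge1}N_a+|F_{3-b}|=n-|F_b|.$$

In each group of type $a$, give label $a$ to one uniformly chosen member. By symmetry, this reproduces the law of the labels given $F_b$.

Given the groups, $\mathbb P'$ is obtained from $\mathbb P$ by reweighting with one factor $n_a^{-1}\sum_{i\in V}q_a(W_i)$ for each group $V$ of type $a$. Apply Lemma 1(b), including $F_b$ as a further group with weight 1. By Lemma 2, the squared distance is at most

$$4\sum_{a\ge1}\ \sum_{V\text{ of type }a}\frac{\Lambda_a}{p_an_a}I(W_V;T_V).$$

The groups are independent of $J$, so Lemma 3 bounds the average of each mutual information by $\epsilon$. Since $n_a\ge n/(4LN_a)$, Jensen's inequality gives the claim.

*Step 2: each half of the typical senders.* Define

$$\zeta_b\triangleq\mathbb E_{\mathbb P}\Big[\prod_{i\in F_b}q_0(W_i)\,\Big|\,F_b,T_{F_b}\Big].$$

Then $\mathbb E_{\mathbb P}(1-\zeta_b)_+$ is the total variation change in $(F_b,T_{F_b})$ when only the senders in $F_b$ are reweighted. Given $F_b$, its view is a function of the views of its individual members. Lemmas 1–3, applied to these singletons, give

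$$\mathbb E_{\mathbb P}(1-\zeta_b)_+\le\Delta'\triangleq2\sqrt{n\epsilon\Lambda_0/p_0}.$$

The variable $(1-\zeta_b)_+$ lies in $[0,1]$ and depends only on $(F_b,T_{F_b})$. Step 1 therefore yields

$$\mathbb E_{\mathbb P'}(1-\zeta_b)_+\le\Delta'+\Delta.\tag{19}$$

*Step 3: combining the halves.* Condition on all labels and the split. Apply Lemma 1(a) to $F_1$, $F_2$ and the set of remaining senders, if any. It shows that the likelihood ratio of $\mathbb P''$ to $\mathbb P'$ on their views is $\zeta_1\zeta_2$. Hence the distance between these two laws of $(\omega,Y)$ is at most

$$\mathbb E_{\mathbb P'}(1-\zeta_1\zeta_2)_+\le\sum_{b=1}^2\mathbb E_{\mathbb P'}(1-\zeta_b)_+\le2\Delta'+2\Delta.$$

By Step 1 and the triangle inequality, the distance from $\mathbb P''$ to $\mathbb P$ is at most $3\Delta+2\Delta'$.

Finally, average over the counts, using $\mathbb EN_a^2\le np_a(1+np_a)$ and Jensen's inequality. The terms $3\Delta$ and $2\Delta'$ contribute at most 12 and 6 times the square root in (12), respectively. $\square$

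*Proof of the lower bound in Theorem 2.* We may assume $\nu<\beta$. Take $0<r<\rho_{\rm an}$ and $\mu=\sqrt{2r\log d}$. Write $a=u\sqrt{2\log d}$, so that $0\le u\le\sqrt\nu+o(1)$. The corresponding summand in (12) is

$$d^{\,r+2u\sqrt r+\nu-u^2+o(1)}\le d^{\Psi(r)+o(1)}.$$

Since $\epsilon=d^{-\beta+o(1)}$ and $\Psi(r)<\beta$, the right side of (12) tends to zero, uniformly over schemes and $\theta$. Apply Lemma 4 with $k-1$ entries equal to $\mu$. It gives $R_{\rm an}^{\rm fb}\ge(2r-o(1))k\log d$. Now let $r$ increase to $\rho_{\rm an}$. $\square$

*Remark.* The same argument applies with $\mu=B$ if $B$ is fixed. In that case, for $\nu<\beta$, every analog scheme with feedback has worst-case risk at least $(1-o(1))kB^2$, which the zero estimator attains.

### C. Digital schemes

*Proof of the upper bounds in Theorem 3.* Note that $M=d^{\gamma+o(1)}$ and $M\asymp s\log d\gtrsim k\log^2d$. First let $z>0$ and put $p=\pi(\mu)$. By (13),

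$$Np\ge d^c,\qquad Nd\pi(0)\le sd^{-c},\qquad N\le d^{-c}\min\{n,s\}.\tag{20}$$

Without feedback we also have $Nk\le sd^{-c}$. Each entry costs $O(\log d)$ bits, so the budget is met. By Chernoff and Gaussian tail bounds, some message overflows with probability at most $d^{-3}$. Inequality (17), together with $\pi(0)\le1/N$, bounds all averages outside $S$ by $O(\log d/N)=o(p)$ with probability at least $1-2d^{-3}$. The rounding errors are also $o(p)$. Lemma 5 now gives risk at most $(1+o(1))k\mu^2$.

With feedback, the protocol uses $O(N+(k+s/\log d)\log^{3/2}d)=o(M)$ bits. By (20) and Markov's inequality, it stops early with probability at most $d^{-c}\log d$. This contributes at most $kB^2d^{-c}\log d=o(k)$ to the risk.

Outside a further event of probability $d^{-2}$, two things hold. First, every $j$ with $|\theta_j|\ge\mu$ is listed, since each is missed with probability at most $(1-p)^N$. Second, every average from the new senders is within $O(\log^{1/4}d)=o(\mu)$ of $\theta_j$. Entries outside $S$ are then estimated as zero, and entries in $S$ have error at most $(1+o(1))\mu$. The exceptional event contributes at most $4B^2/d$, so the risk is again at most $(1+o(1))k\mu^2$.

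If $z=0$, then $\gamma=\kappa$ and $r>1-\kappa$. The expected number of false alarms is at most $kd^{-c}$, and their expected total loss is $o(k)$. Overflow has probability at most $d^{-c}$ and contributes $o(k)$. Without overflow, an entry in $S$ has error at most $\mu+|U_{1j}-\theta_j|+1$. The same risk bound follows. In all cases, let $r$ decrease to $\rho(z)$. $\square$

*Proof of the lower bound in* (14). Put $z=\min\{\nu,\gamma\}$, take $0<r<\rho(z)$, and let $\mu=\sqrt{2r\log d}$. At most $n_*=\min\{n,M\}$ senders speak in any run. Let $Q$ be $\mathcal N(\mu,1)$ conditioned to be at most $\mu+\sqrt{2\log n_*}$.

Fix $\theta$ and let $J$ be uniform on its zero entries. Under $\theta+\mu e_J$, replace each $U_{iJ}$ above this level by a fresh draw from $Q$. The resulting entries have law $Q$ and are independent of which replacements occurred. The transcript changes only if a sender who speaks in the modified run had a replacement. This has probability at most $n_*\bar\Phi(\sqrt{2\log n_*})=o(1)$.

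The density of $Q$ with respect to $\mathcal N(0,1)$ is at most $K=d^{\,r+2\sqrt{rz}+o(1)}$. Let $T$ be the common view. Under $\theta$, independence gives $\sum_{i,j}I(U_{ij};T)\le M$. By Lemmas 1 and 2 with singleton groups, the mean squared distance between $P_\theta$ and the modified run is at most $4KM/(d-k)=o(1)$. Lemma 4 completes the proof. $\square$

*Proof of the lower bound in* (15). By (14), it suffices to prove the bound with constant $\rho(\gamma-\kappa)$. Take $0<r<\rho(\gamma-\kappa)$, and choose $z>\gamma-\kappa$ with $r+2\sqrt{rz}<\beta$. Put

$$\mu=\sqrt{2r\log d},\quad a_0=\lceil\mu+\sqrt{2z\log d}\rceil,\quad D=a_0+L,\quad k'=\Big\lfloor\frac{k}{D\log d}\Big\rfloor.$$

Let $\theta'$ be a uniform permutation of a vector with $k'$ entries at each of the levels $1,\dots,D$, a further $k-Dk'-1$ entries equal to $\mu$, and zeros elsewhere. It lies in $\Theta$ by (5). Let $J$ be uniform on its zeros.

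Condition on $(\omega,\theta',J)$. Let $\mathsf K_i$ be the channel from $U_{iJ}$ to $\Pi_i$, and let $I_{ib}$ be its mutual information for the input $G_b=\mathcal N(b,1)$. Given the vector $\theta'+be_J$, the index $J$ is uniform among the entries equal to $b$. Under any fixed mean, $\sum_jI(U_{ij};\Pi_i\mid\omega)\le m_i$. Hence

$$\mathbb E\sum_iI_{i0}\le\frac M{d-k},\qquad\mathbb E\sum_iI_{ib}\le\frac M{k'+1}\le d^{\gamma-\kappa+o(1)}\quad(0\le b\le D).\tag{21}$$

Let $Q_\le$ be $G_\mu$ conditioned on $(-\infty,a_0]$. Its density with respect to $G_0$ is at most $K=d^{\,r+2\sqrt{rz}+o(1)}$. Lemma 2 gives $h^2(\mathsf K_iG_0,\mathsf K_iQ_\le)\le KI_{i0}$.

For $1\le b\le D$, let $Q_b$ be $G_\mu$ conditioned on $(b-1,b]$. Its Lebesgue density is at most $e^D$, so its density with respect to either $G_{b-1}$ or $G_b$ is at most $5e^D$. Apply Lemma 2 and the triangle inequality along the chain $G_0,Q_1,G_1,\dots,G_{b-1},Q_b$. This gives

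$$h^2(\mathsf K_iG_0,\mathsf K_iQ_b)\le20De^D\sum_{b'=0}^DI_{ib'}.$$

The law $G_\mu$ is a mixture of $Q_\le$, the laws $Q_b$ with $a_0<b\le D$, and a remainder of weight at most $\bar\Phi(L)$. The weights of these $Q_b$ sum to at most $\bar\Phi(a_0-\mu)\le d^{-z}$. Since $De^D=d^{o(1)}$, convexity of $h^2$ and (21) give

$$\mathbb E\sum_ih^2(\mathsf K_iG_0,\mathsf K_iG_\mu)\le d^{\,r+2\sqrt{rz}-\beta+o(1)}+d^{\gamma-\kappa-z+o(1)}+n\bar\Phi(L)=o(1).$$

The messages are conditionally independent, and $h^2$ is subadditive over products. Thus $\mathbb E\,\mathrm{TV}(P_{\theta'},P_{\theta'+\mu e_J})\to0$. Lemma 4 applies with $k_0=k-Dk'=(1-o(1))k$. $\square$

### D. Auxiliary lemmas

The first lemma adapts the cut-and-paste argument of [8], [4] to views. We include its proof because the views are continuous and the protocol uses feedback.

**Lemma 1.** *Fix a scheme from any of the four classes, a mean $\theta$ and a coordinate $j$. Put $W_i=U_{ij}$. Let $V_1,\dots,V_N$ be disjoint nonempty sets of senders, and let $\ell_l\ge0$ be a function of $W_{V_l}$ with mean one. Put $\zeta_l=\mathbb E[\ell_l\mid T_{V_l}]$ and $T=(T_{V_1},\dots,T_{V_N})$.*

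*(a) For every $I\subseteq\{1,\dots,N\}$, reweighting the samples by $\prod_{l\in I}\ell_l$ reweights the law of $T$ by $\prod_{l\in I}\zeta_l$.*

*(b) If all $N$ weights are applied, the two laws of $T$ satisfy $\mathrm{TV}^2\le4\sum_l\mathbb E(\sqrt{\zeta_l}-1)^2$.*

*Proof.* Add the remaining senders, if any, as a group $V_0$. Given $\omega$ and the samples, the joint density of the partial sums is $\prod_l\Gamma_l$, where

$$\Gamma_l=\prod_{t=1}^s\varphi_l\Big(Y_t^{V_l}-\sum_{i\in V_l}f_{it}(U_i,\omega,Y_1,\dots,Y_{t-1})\Big)$$

and $\varphi_l$ is the $\mathcal N(0,|V_l|\sigma_{\rm n}^2/n)$ density. In the digital case, take $\Gamma_l$ to be the indicator that the senders in $V_l$ would write the bits attributed to them.

In both cases, $\Gamma_l$ depends only on $U_{V_l}$ and $T_{V_l}$. The groups' samples are therefore independent given $T$, and the posterior of $U_{V_l}$ depends only on $T_{V_l}$. This proves (a).

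By (a), each $\psi_I=\prod_{l\in I}\sqrt{\zeta_l}$ is a unit vector in $L^2$. Put $H(I)=1-\mathbb E\psi_I=\frac12\|\psi_I-1\|^2$. For disjoint $I,I'$, we have $H(I\cup I')=\frac12\|\psi_I-\psi_{I'}\|^2$. The inequality $\sum_{a<b}\|v_a-v_b\|^2\le m\sum_{a=1}^m\|v_a\|^2$ then gives, for disjoint $I_1,\dots,I_m$,

$$\sum_{a<b}H(I_a\cup I_b)\le m\sum_aH(I_a).$$

If $m$ is even, each pair belongs to a uniform perfect matching with probability $1/(m-1)$. Hence the sets can be merged in pairs while multiplying $\sum_aH(I_a)$ by at most $m/(m-1)$.

Start from singletons, pad with empty sets to a power of two, and merge repeatedly. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. Since $H(\{1,\dots,N\})$ is the squared Hellinger distance, (b) follows. $\square$

**Lemma 2.** *Let $W=(W_1,\dots,W_m)$ have i.i.d. entries, and let $0\le q\le K$ satisfy $\mathbb Eq(W_1)=1$. Put $\ell=\frac1m\sum_iq(W_i)$. For any random element $T$, the variable $\zeta=\mathbb E[\ell\mid T]$ satisfies*

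$$\mathbb E(\sqrt\zeta-1)^2\le\frac KmI(W;T).$$

*Proof.* Put $b=K/m$. For real $t$, convexity gives $\mathbb Ee^{tq(W_1)/m}\le1+(e^{tb}-1)/K$. Hence $\log\mathbb Ee^{t\ell}\le(e^{tb}-1)/b$. By the Donsker–Varadhan inequality, the relative entropy of the posterior of $W$ from its prior is at least

$$\sup_t\Big\{t\zeta-\frac{e^{tb}-1}b\Big\}=\frac{\zeta\log\zeta-\zeta+1}b\ge\frac{(\sqrt\zeta-1)^2}b.$$

Take expectations. $\square$

**Lemma 3.** *For an analog scheme with feedback satisfying* (2), *any $\theta\in\Theta$ and any nonempty set $V$ of senders,*

$$\sum_{j=1}^dI\big((U_{ij})_{i\in V};T_V\big)\le\frac s2\log\Big(1+\frac{n^2P}{\sigma_{\rm n}^2}\Big).$$

*Proof.* Let $\Xi$ consist of $\omega$ and the samples and noise shares of the senders outside $V$. It is independent of $U_V$, and $(\Xi,Y^V)$ determines $T_V$. Since the coordinates of $U_V$ are independent, the sum is at most $I(U_V;Y^V\mid\Xi)$.

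Given $U_V$, $\Xi$ and the past, $Y_t^V$ is Gaussian with variance $v=|V|\sigma_{\rm n}^2/n$. By (2), $\mathbb E\|Y^V\|_2^2\le s(v+|V|^2P)$. The Gaussian maximum entropy bound now gives $I(U_V;Y^V\mid\Xi)\le\frac s2\log(1+|V|^2P/v)$, and $|V|\le n$. $\square$

**Lemma 4.** *Let $k=o(d)$, $k_0=(1-o(1))k$ and $0<\mu\le B$. Let $\theta'$ be a uniform permutation of a fixed $(k-1)$-sparse vector in $[-B,B]^d$ with at least $k_0-1$ entries equal to $\mu$. Let $J$ be uniform on the zeros of $\theta'$. If $\mathbb E\,\mathrm{TV}(P_{\theta'},P_{\theta'+\mu e_J})\to0$, then the worst-case risk $R$ is at least $(1-o(1))k\mu^2$.*

*Proof.* We may assume $R\le k\mu^2$. Fix $\delta\in(0,1)$. Under $\theta'$, Markov's inequality gives

$$\Pr\{\hat\theta_J>\delta\mu\}\le\frac{k}{\delta^2(d-k)}=o(1).$$

By hypothesis, this probability is also $o(1)$ under $\theta=\theta'+\mu e_J$. Given $\theta$, the index $J$ is uniform among at least $k_0$ entries equal to $\mu$. Therefore

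$$R\ge k_0\,\mathbb E(\hat\theta_J-\mu)^2\ge(1-o(1))(1-\delta)^2k\mu^2.$$

Let $\delta\to0$. $\square$

**Lemma 5.** *Assume* (4)–(5). *Put $p=\pi(\mu)$ and $x=\frac1N\sum_{i\le N}\eta(U_i)$, where $Np\ge d^c$. Suppose that, for every $\theta\in\Theta$, with probability at least $1-d^{-2}$, at most $kd^{-c}$ entries of $x^\sharp-x_S$ have magnitude $p/2$ or more. Then* (10) *has worst-case risk at most $k(\mu+3)^2+o(k)$.*

*Proof.* Put $b_j=\pi(\max\{\mu,|\theta_j|-1\})\ge p$. Call $j$ *good* if $|x_j^\sharp-g(\theta_j)|<b_j$.

If $j$ is good and $|\theta_j|\le\mu+1$, then $|x_j^\sharp|<g(\mu+1)+p\le g(\mu+2)$, so $\hat\theta_j=0$. If $j$ is good and $|\theta_j|>\mu+1$, then $g'\ge b_j$ on $[\theta_j-1,\theta_j+1]$, so $|\tilde\theta_j-\theta_j|<1$. In that case either the error is below 1, or $\hat\theta_j=0$ and $|\theta_j|<\mu+3$. The good entries thus contribute at most $k(\mu+3)^2$.

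For $v\ge0$, we have $\bar\Phi(\tau-v)\le\pi(v)\le2\bar\Phi(\tau-v)$. Log-concavity of $\bar\Phi$ gives

$$\frac{\pi(\theta_j)}{b_j}\le\frac{2\bar\Phi(\tau-1)}{\bar\Phi(\tau)}=d^{o(1)}.$$

By (16) and Chebyshev's inequality, each $j\in S$ satisfies

$$\Pr\{|x_j-g(\theta_j)|\ge b_j/2\}\le\frac{4\pi(\theta_j)}{Nb_j^2}\le d^{-c+o(1)}.$$

Together with the hypothesis on $x^\sharp$, this bounds the expected number of entries that are not good by $kd^{-c+o(1)}+d^{-1}$. Each costs at most $4B^2=d^{o(1)}$, so their total contribution is $o(k)$. $\square$
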